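# The Price of Missing Labels in Universal Compression of a Mixture Is an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packet of $n$ symbols over an alphabet of size $d$ is drawn from an unknown mixture of $K$ memoryless sources, and the encoder and decoder share $T$ earlier packets. We determine the minimax redundancy up to absolute constants, both when the earlier packets carry the labels of their sources and when they do not. The two redundancies are of order

$$\frac{Kd}{T}\log\Big(2+\frac nd\Big)\qquad\text{and}\qquad \frac{Kd}{T}\log\Big(2+\frac nd+\min\Big\{n,\,d,\,\log\frac Td\Big\}\Big).$$

This holds for all large $n$ and $d$, all $T\ge Kd$, and all $K$ from two up to an exponential in $\min\{n,d\}$. No separation of the sources or lower bound on their weights is assumed. Thus no clustering method can replace the labels on large alphabets: with the same memory, the labeled redundancy can tend to zero while the unlabeled redundancy tends to infinity. The same mechanism shows that learning a mixture of $K$ identity-covariance Gaussians in $\mathbb R^d$ to total variation $\epsilon$ takes $\Theta(Kd\log\log K/\epsilon^2)$ samples over a wide range of parameters. In particular, the parameter count $Kd/\epsilon^2$ does not suffice.

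## I. Introduction

A universal code must learn its source while describing it, and a short sequence leaves little time for learning. The loss is largest when the alphabet is comparable to the sequence length, or larger [4]. One remedy is to train the code on earlier sequences that both ends have stored [2], [3]. In network traffic these sequences come from many sources, and nothing records which source produced which packet.

Beirami, Huang, Sardari and Fekri [1] modeled this situation by a mixture of $K$ parametric sources. They compared the best code that sees the memory (UcompM) with the best code that also sees the labels (UcompMS). For bounded parameter dimension, and outside an exceptional set of parameters, they concluded that the two redundancies differ by $o(1)$. This was their case for clustering the memory.

That comparison leaves open how much more memory is needed without labels. An additive $o(1)$ says nothing once both redundancies are small, and the exceptional set contains the mixtures that are hard to cluster. Moreover, the models simulated in [1] have between 255 and 65,280 parameters, against packets of 1,500 bytes. An answer should therefore be uniform in the dimension.

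Existing methods lose too much to settle the question. The progressive mixture of Yang and Barron [5] gives redundancy $O(\frac{Kd}{T}\log\frac{2nT}{Kd})$ for $T\ge Kd$. Compton *et al.* [6] recently removed the logarithm when the components are known and only their weights must be learned. For unknown discrete components, Rabani, Schulman and Swamy [12] study parameter recovery, which needs exponentially many samples in $K$.

The Gaussian literature has the same gap. Sharp rates are known when the number of components and the radius of the means are fixed [8], [9]. Bounds that track the number of components hold up to logarithmic factors [7], [10]. For identity covariance, we know of no earlier lower bound above the parameter count $Kd/\epsilon^2$ [11].

We make the following contributions.

- We find the minimax redundancies of UcompM and UcompMS for memoryless sources, with constants independent of $n$, $d$, $K$ and $T$.
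- We show that missing labels cost an iterated logarithm, already for two sources, and we characterize when the cost is bounded.
- We prove matching upper and lower bounds with the same extra factor for Gaussian location mixtures. Hence the logarithmic factors in the $\tilde O(Kd/\epsilon^2)$ bound of [10] for axis-aligned mixtures cannot all be removed.

Several ingredients are borrowed. Localizing in Hellinger distance before applying a progressive mixture appears in [6]. Describing a component by pointing to a few samples is the compression idea of [10]. Our use of Auerbach's lemma follows the sensitivity bounds of [14]. The lower bounds draw on the geometry of high-order spiked tensors [15] and on the threshold for channel resolvability [16].

Section II collects standard tools, and Section III defines the problem. Section IV states the limits of compression, and Section V treats Gaussian mixtures. Section VI concludes. The longer proofs are in the appendix.

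## II. Background on Universal Source Coding

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We write $D(p\|q)$ for relative entropy, $\chi^2(p\|q)=\sum p^2/q-1$, and $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Then $h$ is a metric, and $h^2\le D\le\log(1+\chi^2)$. We identify codes with distributions and ignore integer constraints.

For a distribution $\theta$ on an alphabet $\mathcal X$ of size $d$, let $\mu_\theta=\theta^{\otimes n}$. Throughout, $n,d\ge2$ and

$$\ell=1+\log(1+n/d).$$

If $N$ is binomial with parameters $s$ and $p$, then

$$\mathbf E\frac{p}{N+1}\le\frac1{s+1}.\tag{1}$$

Given $s$ symbols with counts $N_x$, the add-one estimate is $\hat\theta_s(x)=(N_x+1)/(s+d)$. The *Laplace code* $\hat\mu_m$ is trained on $m$ packets and continues to apply this rule, symbol by symbol, to a new packet.

**Lemma 1.** *For data from $\theta$, we have $\mathbf E\chi^2(\theta\|\hat\theta_s)\le(d-1)/(s+1)$. Further, $\mathbf ED(\mu_\theta\|\hat\mu_m)$ is at most $d\ell$ if $m=0$, and at most $d/m$ if $m\ge1$. In both cases it is at most $2d\ell/(m+1)$.*

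*Proof.* The first claim follows from (1). By the chain rule and Jensen's inequality,

$$\mathbf ED(\mu_\theta\|\hat\mu_m)\le\sum_{s=mn}^{mn+n-1}\log\frac{s+d}{s+1}.$$

For $m=0$ the sum is $\log\binom{n+d-1}{n}\le d\ell$. For $m\ge1$ each term is at most $d/(mn)$. ∎

The *Shtarkov sum* of a family $\mathcal Q$ is $S=\sum_x\sup_{q\in\mathcal Q}q(x)$. Normalizing this supremum gives a code $Q$ with $q\le SQ$ for all $q\in\mathcal Q$ [13].

We use Fano's inequality in the following form. Let $U$ have law $\pi$, and let $\mathcal H(W)$ be a set that depends on $W$ and always has $\pi$-measure at most $e^{-B}$. Then

$$\mathbf P[U\in\mathcal H(W)]\le\frac{I(U;W)+\log2}{B}.\tag{2}$$

## III. Problem Setup

The packet law is $P=\sum_{i=1}^Kw_i\mu_{\theta_i}$, with arbitrary unknown weights and parameters. The memory $Y^T=(Y_1,\dots,Y_T)$ consists of independent packets from $P$, and $S^T$ lists their source labels. The two minimax redundancies for a new packet are

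$$R_{\rm M}(T)=\inf_Q\sup_{w,\theta}\mathbf ED\big(P\,\|\,Q(\cdot|Y^T)\big),\qquad R_{\rm MS}(T)=\inf_Q\sup_{w,\theta}\mathbf ED\big(P\,\|\,Q(\cdot|Y^T,S^T)\big).$$

Both are nonincreasing in $T$, and $R_{\rm MS}\le R_{\rm M}$. For $T\ge d$, put

$$L=1+\log(T/d),\qquad\Lambda=\min\{n,d,L\}.$$

Our lower bounds assume, for a large absolute constant $n_0$, that

$$\min\{n,d\}\ge n_0,\qquad 2\le K\le(2+d/n)^{\lfloor\min\{n,d\}/200\rfloor},\qquad T\ge Kd.\tag{3}$$

Some limit on $K$ is necessary. Applying the add-one rule to the types of the packets gives $R_{\rm M}\le\binom{n+d-1}{n}/T$ for every $K$. For $n\le d$, the limit in (3) is at least a fixed power of this number of types.

## IV. Fundamental Limits with and without Labels

### A. UcompMS: Labeled Side Information

**Theorem 2.** *For all $K,T\ge1$, we have $R_{\rm MS}(T)\le3Kd\ell/T$. Under (3),*

$$R_{\rm MS}(T)\asymp\frac{Kd}{T}\,\ell.$$

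*Proof.* See Appendices B and D. ∎

**Remark.** In [1], UcompMS also receives the label of the new packet, so its loss is $\sum_iw_iD(\mu_{\theta_i}\|Q_i)$. Theorem 2 holds for that loss too. The upper bound is proved through it. The lower bound transfers by convexity, because the weights in our construction are known.

### B. UcompM: Unlabeled Side Information

The next theorem is our main result.

**Theorem 3.** *Under (3),*

$$R_{\rm M}(T)\asymp\frac{Kd}{T}\,(\ell+\log\Lambda).$$

*The upper bound holds for all $n,d\ge2$, $K\ge1$ and $T\ge d$.*

*Proof.* See Appendices B and D. ∎

Informally, the new term arises as follows. With $O(d)$ nats one can point to about $d/L$ packets of a given source. These locate the source to within divergence $O(L)$ per packet. Inside that neighborhood, its law is essentially a polynomial of degree $O(L)$ in the parameters, and such a family costs $O(\log L)$ nats per parameter.

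Conversely, a source can hide in the tail of a heavier one, at a divergence of up to order $L$. A rough estimate of its parameters is then useless for coding. The memory helps only after it has supplied order $\log\Lambda$ nats about each parameter.

The upper bound rests on the following coding inequality. Its useful feature is the small coefficient of the Hellinger term.

**Proposition 4.** *Let $\{q_u:u\in\mathcal U\}$, with $\mathcal U\subset\mathbb R^M$, be distributions on a finite set $\Omega$. Suppose that $q_u=\sum_jq_{u,j}$ is a finite sum in which each $q_{u,j}(x)$ is a polynomial in $u$ of degree at most $j$. Suppose that for an integer $r\ge1$,*

$$\sum_{j>r}2^{j/r}\|q_{u,j}\|_1\le\tau\qquad\text{for all }u\in\mathcal U.$$

*Then for every distribution $p$ on $\Omega$ and every $t\ge1$, there is a distribution $Q$ on $\Omega^t$ such that, pointwise and for all $u\in\mathcal U$,*

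$$q_u^{\otimes t}\le(705r)^{M+1}\exp\Big\{\frac t8\big(h^2(q_u,p)+\tau\big)\Big\}\,Q.$$

*Proof.* See Appendix A. ∎

### C. The Price of Missing Labels

**Corollary 5.** *Under (3), $R_{\rm M}/R_{\rm MS}\asymp1+(\log\Lambda)/\ell$. The ratio is bounded if and only if $\Lambda\le(2+n/d)^{O(1)}$.*

*Proof.* Divide the estimates in Theorems 3 and 2. ∎

For long packets, say $n\ge d^{1.1}$, labels are therefore worth only a constant factor. This supports the conclusion of [1] without excluding any mixture. For short packets, that conclusion fails even additively.

**Corollary 6.** *Let $K\to\infty$ with $n\le d$, $K\le2^{\lfloor n/200\rfloor}$ and $T=\lceil Kd\sqrt{\log\log K}\rceil$. Then $R_{\rm MS}\to0$ and $R_{\rm M}\to\infty$.*

*Proof.* Here $\ell\asymp1$ and $\Lambda\asymp\log K$. The two redundancies are of order $(\log\log K)^{-1/2}$ and $(\log\log K)^{1/2}$. ∎

**Remark.** The gap does not depend on unequal weights. Appendix D also gives a ratio of order at least $\log\log K$ when every weight is known to be $1/K$.

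## V. Mixtures of Gaussian Sources

Let $V(T)$ be the minimax expected total variation error in estimating $\sum_{i=1}^Kw_i\mathcal N(\theta_i,I_d)$ from $T$ samples. The weights and the means $\theta_i\in\mathbb R^d$ are unrestricted.

**Theorem 7.** *If $K$ exceeds an absolute constant, $d\ge\log^2K$, and $K^2\le T/d\le K^{\log K}$, then*

$$V(T)\asymp\sqrt{\frac{Kd\log\log K}{T}}.$$

*Proof.* See Appendix E. ∎

For example, at accuracy $\epsilon=1/K$ the sample complexity is $\Theta(Kd\log\log K/\epsilon^2)$. The iterated logarithm is thus not peculiar to logarithmic loss or to discrete sources.

## VI. Conclusion

We determined the order of the minimax redundancy for mixtures of memoryless sources, uniformly in the alphabet size and the packet length. For $n\le d$, losing the labels multiplies the redundancy by a factor of order $\log\min\{n,L\}$, whatever is done with the memory. The constants are not optimized, and our codes are not computationally efficient. We have not treated Markov components or memories with $T<Kd$.

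## Appendix

### A. Proof of Proposition 4

By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors in which every vector of the unit ball has coordinates in $[-1,1]$. Hence real functions $g_u$ that span at most $N$ dimensions satisfy

$$\sum_x\sup_u|g_u(x)|\le N\sup_u\|g_u\|_1.\tag{4}$$

If each $g_u(x)$ is a polynomial of degree at most $k$ in $u$, we may take $N=\binom{k+M}{M}$. For every $s>0$ this is at most $(1+s)^k(1+1/s)^M$. With $s=1/(704r)$,

$$\binom{k+M}{M}\le(705r)^Me^{k/(704r)}.\tag{5}$$

For complex $z$, define

$$F_u(z)=p+z^r\Big(\sum_{j\le r}q_{u,j}-p\Big)+\sum_{j>r}z^jq_{u,j},$$

and write $F_u(z)^{\otimes t}=\sum_kz^kg_{u,k}$. Each $g_{u,k}$ has degree at most $k$ in $u$. Since $F_u(1)=q_u$, we have $\sum_kg_{u,k}=q_u^{\otimes t}$.

For $x,y\ge0$ and $|\zeta|=2$,

$$|x+\zeta(y-x)|-x-(y-x)\operatorname{Re}\zeta\le\min\Big\{\frac{2(y-x)^2}{x},\,4|y-x|\Big\}\le15(\sqrt y-\sqrt x)^2.$$

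For the last step, use the first term when $x>0$ and $y\le3x$, and the second otherwise. Now rewrite

$$F_u(z)=p+z^r(q_u-p)+\sum_{j>r}(z^j-z^r)q_{u,j}.$$

Since $q_u-p$ sums to zero, on the circle $|z|=2^{1/r}$ we get $\|F_u(z)\|_1\le1+15h^2(q_u,p)+2\tau$.

For an integer $a\ge1$, let $\mathcal U_a=\{u\in\mathcal U:t(h^2(q_u,p)+\tau)\le a\}$. For $u\in\mathcal U_a$, Cauchy's estimate gives $\|g_{u,k}\|_1\le2^{-k/r}e^{15a}$. Put $k_0=44ra$. Since $e^{15}<2^{22}$,

$$\|g_{u,k}\|_1\le2^{-k/(2r)}\qquad(k>k_0).$$

These bounds sum to at most $r$, so $\|\sum_{k\le k_0}g_{u,k}\|_1\le2r$. Apply (4) and (5) to this partial sum and to each later term. The Shtarkov sum of $\{q_u^{\otimes t}:u\in\mathcal U_a\}$ is then at most

$$(705r)^M\Big(2re^{a/16}+\sum_{k\ge1}e^{-k/(3r)}\Big)\le5r(705r)^Me^{a/16}.$$

Mix the corresponding codes, over the nonempty $\mathcal U_a$, with weights proportional to $e^{-a/16}$. The normalizing constant is at most 16. Thus $q_u^{\otimes t}\le80r(705r)^Me^{a/8}Q$ on $\mathcal U_a$. Taking $a=\lfloor t(h^2(q_u,p)+\tau)\rfloor+1$ proves the claim. ∎

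### B. Upper Bounds in Theorems 2 and 3

*With labels.* Let $\hat w$ be the add-one estimate of $w$. Let $\hat\mu^{(i)}$ be the Laplace code trained on the packets of source $i$. By the log-sum inequality,

$$D\Big(P\,\Big\|\sum_i\hat w_i\hat\mu^{(i)}\Big)\le D(w\|\hat w)+\sum_iw_iD(\mu_{\theta_i}\|\hat\mu^{(i)}).$$

By Lemma 1 and (1), the expectation is at most $(K-1+2Kd\ell)/(T+1)$. This proves the upper bound in Theorem 2.

*Without labels, Step 1: doubling the memory.* Suppose that $\Gamma\ge d\ell$ has the following property. For every $t\le T$ and every one-packet code $p(\cdot|Y^t)$, there is a code $Q(\cdot|Y^t)$ for $t$ further packets such that, for every mixture $P$,

$$\mathbf ED(P^{\otimes t}\|Q)\le\Gamma+\frac t4\,\mathbf ED(P\|p).\tag{6}$$

Average the $t$ successive conditional distributions of $Q$ along $Y_{t+1},\dots,Y_{2t}$, as in [5]. By convexity and the chain rule, the resulting one-packet code has redundancy at most $1/t$ times the left side of (6). Optimizing over $p$ gives

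$$2t\,R_{\rm M}(2t)\le2\Gamma+\tfrac12\,t\,R_{\rm M}(t).$$

Lemma 1 and convexity give $R_{\rm M}(1)\le d\ell$. By induction, $tR_{\rm M}(t)\le4\Gamma$ for powers of two up to $T$. Therefore $R_{\rm M}(T)\le8\Gamma/T$. It remains to prove (6) with $\Gamma\lesssim Kd(\ell+\log\Lambda)$.

*Step 2: the case $L>\min\{n,d\}$.* The family of all mixtures is polynomial of degree at most $n+1$ in $Kd$ variables. Proposition 4, with $r=n+1$ and $\tau=0$, gives (6) with $\Gamma\lesssim Kd\log(2n)$. In this case $\log(2n)\le\ell+\log\Lambda$.

*Step 3: the code for $L\le\min\{n,d\}$.* Put $m=\lceil d/L\rceil\le2d/L$. An *advice string* specifies, for each $i\le K$, a flag in $\{0,1\}$ and a set $J_i\subset\{1,\dots,t\}$ of size at most $m$. Since $\log(eT/m)\le2L$, the number of advice strings is at most

$$\big(2(eT/m)^m\big)^K\le e^{5Kd}.$$

Fix $Y^t$ and an advice string. Let $\nu_i$ and $\hat\mu^{(i)}$ be the add-one estimate and the Laplace code trained on the packets in $J_i$. Consider all distributions

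$$q=\sum_{i:\,\text{flag }1}w_i\mu_{\theta_i}+\sum_{i:\,\text{flag }0}w_i\hat\mu^{(i)}\tag{7}$$

such that $n\chi^2(\theta_i\|\nu_i)\le2L$ whenever the flag is 1.

To apply Proposition 4, take one source with flag 1, put $g=\theta/\nu-1$, and expand

$$\mu_\theta(x)=\mu_\nu(x)\sum_{j=0}^n\ \sum_{|I|=j}\ \prod_{s\in I}g(x_s).$$

The term of order $j$ has degree $j$ in $\theta$. The products are orthogonal in $L^2(\mu_\nu)$, so its $\ell_1$ norm is at most

$$\Big(\binom nj\chi^2(\theta\|\nu)^j\Big)^{1/2}\le\Big(\frac{(2L)^j}{j!}\Big)^{1/2}\le4^{-j}e^{16L}.\tag{8}$$

Multiplying by a weight raises the degree by one, and the terms with flag 0 have degree one. With $r=\lceil26L\rceil$, the tail in Proposition 4 is therefore at most

$$\sum_{j>r}2^j4^{1-j}e^{16L}=4\cdot2^{-r}e^{16L}\le e^{1-L}=d/T.$$

Apply the proposition with $M=Kd$, $\tau=d/T$ and the given $p$. Let $Q$ be the uniform average of the resulting codes over all advice strings. This code does not use the labels.

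*Step 4: its redundancy.* For the analysis, we select an advice string using $Y^t$, the labels $S^t$ and the true parameters. Suppose that source $i$ has $N_i$ packets in $Y^t$. Form $b_i=\lfloor N_i/m\rfloor$ consecutive batches of $m$ of these packets.

Call a batch *accurate* if its add-one estimate $\nu$ satisfies $n\chi^2(\theta_i\|\nu)\le2L$. Given the labels, the batches are independent. Each is accurate with probability at least $1/2$, by Lemma 1 and Markov's inequality. If some batch is accurate, take it as $J_i$ and set the flag to 1. Otherwise take the first $\min\{N_i,m\}$ packets and set the flag to 0.

We claim that

$$\mathbf E\big[\mathbf 1\{\text{flag }0\}\,D(\mu_{\theta_i}\|\hat\mu^{(i)})\,\big|\,S^t\big]\le\frac{2d\ell}{N_i+1}.$$

For $b_i=0$ this is Lemma 1. For $b_i\ge1$, flag 0 requires all batches after the first to be inaccurate. The left side is then at most $2^{1-b_i}d/m$, and $N_i+1\le2^{b_i}m$.

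Let $\tilde P$ be the member of (7) with this advice and the true parameters. Convexity and (1) give $t\,\mathbf ED(P\|\tilde P)\le2Kd\ell$. Also,

$$h^2(\tilde P,p)\le2D(P\|\tilde P)+2D(P\|p).$$

Because Proposition 4 holds pointwise,

$$D(P^{\otimes t}\|Q)\le tD(P\|\tilde P)+5Kd+(Kd+1)\log(705r)+\frac t8\Big(h^2(\tilde P,p)+\frac dT\Big).$$

Taking expectations proves (6) with $\Gamma\lesssim Kd(\ell+\log L)$. ∎

### C. A Random Mixture

Assume (3). Put $a=\lfloor d/8\rfloor$ and $s=\lfloor\min\{n,d\}/200\rfloor$. Divide the alphabet into a set $\mathcal B$ of $a$ quadruples, one idle letter, and a remainder $\mathcal A$ with $|\mathcal A|\ge d/3$.

*Groups.* Greedily choose sets $\mathcal A_g\subset\mathcal A$ of size $2s$ whose pairwise intersections have fewer than $s$ letters. Each choice excludes at most $\binom{2s}{s}\binom{|\mathcal A|-s}{s}$ sets. The number obtained is thus at least

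$$\binom{|\mathcal A|}{s}\binom{2s}{s}^{-2}\ge\Big(\frac{|\mathcal A|}{16s}\Big)^s\ge(2+d/n)^s\ge K.$$

The *background* $\beta_g$ of group $g$ spreads mass $1/2$ uniformly on $\mathcal A_g$ and mass $1/2$ uniformly on $\mathcal B$.

*Perturbations.* Fix an integer $q\ge4$. For $u\in\mathbb Z_q^a$, let $\sigma_u$ vanish outside $\mathcal B$, and let its values on the $l$th quadruple be

$$2(\cos\phi_l,\ \sin\phi_l,\ -\cos\phi_l,\ -\sin\phi_l),\qquad\phi_l=2\pi u_l/q.$$

Under any $\beta_g$, a product of an odd number of these functions has mean zero, and

$$c(u,u'):=\mathbf E_{\beta_g}\sigma_u\sigma_{u'}=\frac1a\sum_l\cos(\phi_l-\phi_l').$$

Call $u$ and $u'$ *near* if they differ in fewer than $a/4$ coordinates, and *far* otherwise. Far pairs satisfy $c(u,u')\le1-2/q^2$. The fraction of points near a given point is at most $2^aq^{-3a/4}\le e^{-B}$, where

$$B=\frac a4\log q.$$

Fix $0<\gamma\le1/4$ and put $r=n\gamma^2$. Let $\mu_{g,u}$ be the packet law of the source $\beta_g(1+\gamma\sigma_u)$, and let $f_u=\prod_j(1+\gamma\sigma_u(x_j))$ be its density with respect to $\mu_{\beta_g}$.

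*Test events.* Let $A_{g,u}$ be the event that a packet contains at least $s$ distinct letters of $\mathcal A_g$ and satisfies

$$\gamma\sum_j\sigma_u(x_j)\ge r-2\sqrt r.$$

Sources in other groups give this event probability zero. Under $\mu_{g,u}$, the expected time to see $s$ distinct letters of $\mathcal A_g$ is at most $4s\le n/50$. The displayed statistic has mean $r$ and variance at most $r$. Markov's and Chebyshev's inequalities give

$$\mu_{g,u}(A_{g,u})\ge1/2.\tag{9}$$

For $|y|\le1/2$, we have $\cosh y\le1+y^2/2+y^4/20$ and $|\sinh y-y|\le|y|^3/5$. Since odd products have mean zero, for $0\le\lambda\le1$,

$$\mathbf E_{\beta_g}(1+\gamma\sigma_{u'})e^{\lambda\gamma\sigma_u}\le1+\gamma^2\big(\lambda^2/2+\lambda c(u,u')+\lambda^2\gamma^2\big).$$

The Chernoff bound now shows that, if $c(u,u')\le1-\lambda$, then

$$\mu_{g,u'}(A_{g,u})\le\exp\big\{-(\tfrac12-\gamma^2)\lambda^2r+2\lambda\sqrt r\big\}.\tag{10}$$

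The same calculation bounds $\mu_{\beta_g}(A_{g,u})$ by the right side with $\lambda=1$. Taking $\lambda=2/q^2$ gives

$$\mu_{g,u'}(A_{g,u})\le e^{-r/q^4}\qquad\text{if }u,u'\text{ are far and }r\ge31q^4.\tag{11}$$

*The prior.* Use $G$ groups. Group $g$ contains its background, with weight $v$, and $k$ *hidden sources* $\mu_{g,U_{g,j}}$, each with weight $w$. The entries of $\mathbf U=(U_{g,j})$ are independent and uniform on $\mathbb Z_q^a$. Any remaining weight goes to a source that emits only the idle letter. Denote this mixture by $P_{\mathbf U}$.

**Lemma 8.** *Let $W$ be the side information. Suppose that $b\ge7$, that $b+\log k\le B/2$, and that the following hold.*

1. *$I(\mathbf U;W)\le GkB/10$.*
2. *$v\,\mu_{\beta_g}(A_{g,u})\le we^{-b}$ for all $g$ and $u$.*
3. *For each $g$ there is an event $F_g$, of probability at most $e^{-b}/(10k)$, outside which*
$$\sum_{j:\ U_{g,j}\text{ far from }u}\mu_{g,U_{g,j}}(A_{g,u})\le e^{-b}\qquad\text{for all }u.$$

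*Then every code satisfies $\mathbf ED(P_{\mathbf U}\|Q(\cdot|W))\ge Gkwb/8$.*

*Proof.* It suffices to consider the Bayes code $Q=\mathbf E[P_{\mathbf U}|W]$. Put $N_g(u)=\sum_j\mathbf P[U_{g,j}\text{ near }u\mid W]$. Conditions 2 and 3 give, for every $u$,

$$Q(A_{g,u})\le w\big(2e^{-b}+k\,\mathbf P[F_g|W]+N_g(u)\big).$$

By Markov's inequality, $k\,\mathbf P[F_g|W]\le e^{-b}$ with probability at least $0.9$.

The average of $N_g(u)$ over $u$ is at most $ke^{-B}$. Hence the set $\{u:N_g(u)>e^{-b}\}$ has uniform measure at most $e^{-B/2}$. By independence, $\sum_{g,j}I(U_{g,j};W)\le I(\mathbf U;W)$. So (2) shows that $U_{g,j}$ lies in this set with probability at most $0.3$, on average over $(g,j)$.

Let $J$ be the number of pairs $(g,j)$ with $Q(A_{g,U_{g,j}})\le4we^{-b}$. We have shown that $\mathbf EJ\ge Gk/2$. Let $A$ be the union of the corresponding test events. Then $P_{\mathbf U}(A)\ge Jw/2$ by (9), while $Q(A)\le4Jwe^{-b}$. For $J\ge1$, data processing gives

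$$D(P_{\mathbf U}\|Q)\ge P_{\mathbf U}(A)\Big(\log\frac{P_{\mathbf U}(A)}{Q(A)}-1\Big)\ge\frac{Jw}2(b-\log8-1)\ge\frac{Jwb}4.$$

Take expectations. ∎

### D. Lower Bounds in Theorems 2 and 3

*With labels.* Take $k=1$, $v=0$, $G=K-1$, $\gamma=1/4$ and

$$q=4\lceil(n/d)^{1/8}\rceil,\quad b=\min\{r/q^4,B/2\},\quad\kappa=\min\{n,d\ell\},\quad w=\frac{B}{10T\kappa}.$$

Then $B\asymp d\ell$. Moreover, $B\le d\ell$ and $\kappa\ge\ell$, so $Gw\le Kd/T\le1$.

If $n\le d$, then $r/q^4\asymp n$. If $n>d$, then $r/q^4\gtrsim\sqrt{nd}\gtrsim d\ell$. In both cases $b\gtrsim\kappa$. For large $n_0$ we also have $b\ge7$ and $r\ge31q^4$.

Condition 2 of Lemma 8 is trivial, and condition 3 follows from (11). A packet from a hidden source carries at most $\kappa$ nats about its parameter: the Laplace code gives the bound $d\ell$, and the background gives $n\log(1+\gamma^2)\le n$. Thus

$$I(\mathbf U;Y^T,S^T)\le TGw\kappa=GB/10.$$

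Lemma 8 yields $R_{\rm MS}\gtrsim Kd\ell/T$, which completes Theorem 2.

*Without labels.* Since $R_{\rm M}\ge R_{\rm MS}$, it remains to prove $R_{\rm M}\gtrsim Kd\log\Lambda/T$ when $\Lambda$ exceeds a large absolute constant. Set

$$r=\Lambda^{1/4},\qquad\gamma=\sqrt{r/n},\qquad q=\lfloor r^{1/10}\rfloor.$$

Then $r\gamma^2\le1$, $a\ge r^4/9$ and $B\asymp d\log\Lambda$. The estimates below hold for all sufficiently large $r$.

*The case $K\ge3$.* Choose

$$b=\sqrt r,\qquad\rho=\lfloor e^{r/2-6\sqrt r}\rfloor,\qquad k=\min\{K-2,\rho\},$$

$$G=\Big\lfloor\frac{K-1}{k+1}\Big\rfloor,\qquad w=\frac{B}{80T\sqrt r},\qquad v=\rho w.$$

There are at most $K$ sources, $Gk\ge K/6$, and $b+\log k\le r\le B/2$.

The weights are admissible because $w\le d/(2T)$. If $k=\rho$, the groups have total weight at most $2Kw\le1$. Otherwise $G=1$, and the total is at most $2\rho w\le e^{r/2+1-L}\le1$.

Condition 2 follows from the background version of (10), which gives $\rho\,\mu_{\beta_g}(A_{g,u})\le e^{1-4\sqrt r}$.

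For condition 3, let $F_g$ be the event that $|c(U_{g,j},U_{g,j'})|>1/r$ for some $j\ne j'$. By Hoeffding's inequality,

$$\mathbf P[F_g]\le k^2e^{-a/(2r^2)}\le e^{r-r^2/18}\le e^{-b}/(10k).$$

Outside $F_g$, fix any $u$, and suppose that $J$ indices satisfy $c(u,U_{g,j})\ge2/\sqrt r$. Applying Cauchy–Schwarz to $\sigma_u$ and the sum of their functions $\sigma_{U_{g,j}}$ gives $4J^2/r\le J+J^2/r$. Hence $J\le r$.

By (11), the far indices among these contribute at most $re^{-r^{3/5}}$. By (10) with $\lambda=1-2/\sqrt r$, all the other indices together contribute at most

$$ke^{-r/2+4\sqrt r+1}\le e^{1-2\sqrt r}.$$

The sum of the two contributions is below $e^{-b}$, as required.

For condition 1, let $P_0$ be the mixture in which each hidden source is replaced by its background. Then $I(\mathbf U;Y^T)\le T\,\mathbf ED(P_{\mathbf U}\|P_0)$. Fix a group, abbreviate $f_j=f_{U_{g,j}}$, and let $\mathbf E_0$ denote expectation under $\mu_{\beta_g}$. By the log-sum inequality, this group contributes at most

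$$w\,\mathbf E_0\Big[\Big(\rho+\sum_jf_j\Big)\log\frac{\rho+\sum_jf_j}{\rho+k}\Big]$$

to the divergence. The part multiplied by $\rho$ is nonpositive, by Jensen's inequality. The part of the expectation multiplied by $f_j$ is at most

$$\mathbf E_0\big[f_j\log(1+f_j/\rho)\big]+\frac1\rho\sum_{j'\ne j}\mathbf E_0[f_jf_{j'}].\tag{12}$$

Here $\mathbf E_0[f_jf_{j'}]\le\exp\{r\,c(U_{g,j},U_{g,j'})\}$, whose prior mean is at most $e^{r^2/(2a)}\le2$. As $k\le\rho$, the second term of (12) has mean at most 2.

For $|y|\le1/2$, the even part of $(1+y)\log(1+y)$ is at most $y^2/2+y^4/9$, and $(1+y)\log^2(1+y)\le y^2$. Under the $j$th hidden source, $\log f_j$ therefore has mean at most $r/2+1$ and variance at most $r$. The first term of (12) is at most

$$\log2+\mathbf E_0\big[f_j(\log f_j-\log\rho)_+\big]\le\log2+7\sqrt r+2.$$

It follows that $I(\mathbf U;Y^T)\le8TGkw\sqrt r=GkB/10$. Lemma 8 now gives

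$$R_{\rm M}\ge\frac{GkB}{640T}\gtrsim\frac{Kd\log\Lambda}{T}.$$

*The case $K=2$.* There is no room for the idle source, so we argue directly. Put

$$P_u=(1-w)\mu_{\beta_1}+w\mu_{1,u},\qquad\eta=(1+\gamma^2)^n,\qquad w^2\eta=\frac{B}{10T}.$$

Since $d/T\le e^{1-r^4}$, we have $8we^{3r}\le1$. Also $D(P_u\|\mu_{\beta_1})\le w^2\eta$, so a uniform $U$ satisfies $I(U;Y^T)\le B/10$.

For far $u,u'$, we have $\mathbf E_0f_uf_{u'}\le\eta e^{-r/q^2}\le\eta/2$. Thus $\psi=w(f_u-f_{u'})$ satisfies $\mathbf E_0\psi^2\ge w^2\eta$. Since $\mathbf E_0f_u^3\le e^{3r}$, Cauchy–Schwarz gives

$$h^2(P_u,P_{u'})\ge\frac{(\mathbf E_0\psi^2)^2}{2\,\mathbf E_0[\psi^2(2+wf_u+wf_{u'})]}\ge\frac{(\mathbf E_0\psi^2)^2}{4\,\mathbf E_0\psi^2+16w^3e^{3r}}\ge\frac{w^2\eta}6.$$

Given a code $Q(\cdot|Y^T)$, let $\hat u$ minimize $h(P_u,Q)$. By (2), $U$ is far from $\hat u$ with probability at least $1/2$. On that event,

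$$D(P_U\|Q)\ge\tfrac14h^2(P_U,P_{\hat u})\ge w^2\eta/24.$$

Hence $R_{\rm M}\gtrsim B/T$, which completes Theorem 3. ∎

*Equal weights.* Let $n\le d$, and let $K\le2^{\lfloor n/200\rfloor}$ be large. Repeat the construction for $K\ge3$ with

$$r=(\log K)^{1/4},\quad k=\rho,\quad G=\lfloor K/(2\rho)\rfloor,\quad w=1/K,\quad T=\lfloor KB/(80\sqrt r)\rfloor.$$

Represent each background by $\rho$ identical sources, and make all remaining sources idle. Every weight is now $1/K$. Since $r^4\le\min\{n,d\}$, the three conditions of Lemma 8 follow as before. The unlabeled redundancy is therefore $\gtrsim\sqrt r$. By Theorem 2, the labeled redundancy is $\lesssim\sqrt r/\log r$.

### E. Proof of Theorem 7

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$.

*Upper bound.* Put $\lambda=\log^2K$, $m=\lceil d/\lambda\rceil$ and $t=\lfloor T/2\rfloor$. Call the average of any $m$ of the first $t$ samples a *center*. There are at most $(eT/m)^m\le e^{4d}$ centers.

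A batch of $m$ samples from component $i$ yields a center $\nu$ with $|\nu-\theta_i|^2\le2\lambda$ with probability at least $1/2$. Given that the component has $N_i$ samples, it lacks such a center with probability at most $2^{-\lfloor N_i/m\rfloor}\le m/(N_i+1)$. By (1), these uncovered components have expected total weight at most $2Kd/T$.

For a covered component, use the Hermite expansion $\varphi(x-\theta)=\varphi(x-\nu)\sum_jH_j$. Here $H_j$ has degree $j$ in $\theta$, and its squared norm under $\mathcal N(\nu,I_d)$ is $|\theta-\nu|^{2j}/j!$. As in (8), truncation at degree $r=\lceil13\lambda\rceil$ causes an $L^1$ error of at most $e^{-2\lambda}\le d/T$.

Let $\mathcal F$ consist of all weighted sums of $K$ such truncations, over all choices of centers. The expected $L^1$ distance from the true density to $\mathcal F$ is $O(Kd/T)$.

Let $\mathcal C$ be the class of sets $\{f>f'\}$ with $f,f'\in\mathcal F$. Warren's bound, in the form given in [18], says that $N\ge M$ polynomials of degree at most $r+1$ in $M$ variables have at most $(8e(r+1)N/M)^M$ sign patterns. Apply it with $M=2K(d+1)$ to each of the at most $e^{8Kd}$ choices of centers. This bounds the VC dimension of $\mathcal C$ by $O(Kd\log r)$.

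For a class of VC dimension $v$, the expected uniform deviation of the empirical measure of $t$ samples is $O(\sqrt{v/t})$ [17]. Using the remaining samples, choose $\hat f\in\mathcal F$ to minimize, within $1/T$, the largest discrepancy from the empirical measure over $\mathcal C$. Any $f,f'\in\mathcal F$ satisfy

$$\|f-f'\|_1\le2\sup_{A\in\mathcal C}\Big|\int_A(f-f')\Big|.$$

The triangle inequality therefore bounds the expected error of $\hat f$ by $O(Kd/T+\sqrt{Kd\log r/T})$. Replacing $\hat f$ by a nearly closest probability density costs only a constant factor. Finally, $\log r\asymp\log\log K$.

*Lower bound.* Now put $k=K-1$ and $r=\frac14\log k$. Draw $\mathbf u=(u_1,\dots,u_k)$ independently and uniformly from the unit sphere, and set

$$f_u(x)=e^{\sqrt r\,u\cdot x-r/2},\qquad P_{\mathbf u}=\varphi\Big(1-kw+w\sum_if_{u_i}\Big),\qquad w^2e^r=\frac{d\log r}{400T}.$$

Since $T\ge K^2d$, we have $kw\le1/2$. We use two standard facts about a uniform unit vector $u$ and a fixed unit vector $u'$:

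$$\mathbf Ee^{y\,u\cdot u'}\le e^{y^2/(2d)},\qquad\mathbf P[|u\cdot u'|\ge c]\le(1-c^2)^{(d-1)/2}\quad(0\le c\le1).$$

Below, norms of functions are taken with respect to $\varphi$. Put $F=\sum_i(f_{u_i}-\mathbf E_uf_u)$. We have $\int f_u^2f_{u'}^2\varphi=e^{2r+4r\,u\cdot u'}$ and $d\ge16r^2$. Independence then gives

$$\mathbf E\|F\|_2^2\le ke^r,\qquad\mathbf E\|F\|_4^4\le16ke^{6r}+3k^2e^{2r+1/2}\le21k^2e^{2r}.$$

The prior mean of $P_{\mathbf u}$ is at least $\varphi/2$. Bounding relative entropy by $\chi^2$, we obtain

$$I(\mathbf u;Y^T)\le2Tw^2ke^r=\frac{kd\log r}{200}.$$

Draw $\mathbf u'$ from the posterior given $Y^T$, conditionally independently of $\mathbf u$, and define $F'$ from it. Call $i$ *matched* if $|u_i\cdot u_j'|\ge1-r^{-1/2}$ for some $j$. The corresponding caps have total measure at most $k(2r^{-1/2})^{(d-1)/2}\le r^{-d/5}$. By (2) and data processing, the expected fraction of matched indices is at most $1/32$.

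Both $\mathbf u$ and $\mathbf u'$ have the prior as their marginal law. Hence, with probability at least $1/2$, the following all hold:

- At most $k/4$ indices are matched.
- Both $\|F\|_4^4$ and $\|F'\|_4^4$ are at most $168k^2e^{2r}$.
- Within each of $\mathbf u$ and $\mathbf u'$, distinct vectors have inner product at most $e^{-40}$ in absolute value.

Work on this event, and put $s=\lfloor r/8\rfloor$. The Gram matrix of the tensors $(u_j')^{\otimes s}$ has operator norm at most $1+ke^{-40s}\le2$. Thus $\sum_j|u\cdot u_j'|^{r/4}\le2$ for every unit vector $u$. In particular, $\sum_j|u_i\cdot u_j'|^{r/2}$ is at most 2 for every $i$, and at most $2e^{-\sqrt r/4}$ for unmatched $i$.

Project onto the Hermite polynomials of degree at least $r/2$. The projections of $f_u$ and $f_{u'}$ have inner product $\Psi(u\cdot u')$, where

$$\Psi(c)=\sum_{j\ge r/2}\frac{(rc)^j}{j!},\qquad|\Psi(c)|\le\Psi(1)|c|^{r/2},\qquad\Psi(1)\ge e^r/2.$$

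Consequently,

$$\|F-F'\|_2^2\ge\Psi(1)\Big(2k(1-e^{-16r})-k-4ke^{-\sqrt r/4}\Big)\ge ke^r/4.$$

By Hölder's inequality,

$$\|F-F'\|_1\ge\frac{\|F-F'\|_2^3}{\|F-F'\|_4^2}\gtrsim\sqrt{ke^r}.$$

The expected total variation distance between $P_{\mathbf u}$ and $P_{\mathbf u'}$ is therefore at least a constant times $w\sqrt{ke^r}\asymp\sqrt{Kd\log\log K/T}$. By the triangle inequality, that distance is at most twice the Bayes risk of any estimator. ∎

## References

[1] A. Beirami, L. Huang, M. Sardari, and F. Fekri, "Universal compression of a mixture of parametric sources with side information," arXiv:1411.7607, 2014.

[2] A. Beirami, M. Sardari, and F. Fekri, "Results on the fundamental gain of memory-assisted universal source coding," in *Proc. IEEE ISIT*, 2012.

[3] M. Bondaschi and M. Gastpar, "Batch universal prediction via conditional additive smoothing," arXiv:2610.41859, 2026.

[4] A. Orlitsky and N. P. Santhanam, "Speaking of infinity," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

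[5] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[6] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy, "Ratio covers of convex sets and optimal mixture density estimation," arXiv:2602.16142, 2026.

[7] S. Compton and J. Li, "Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more," arXiv:2606.11469, 2026.

[8] N. Doss, Y. Wu, P. Yang, and H. H. Zhou, "Optimal estimation of high-dimensional Gaussian location mixtures," *Ann. Statist.*, vol. 51, 2023.

[9] H. He and G. Cheng, "Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time," arXiv:2608.12701, 2026.

[10] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, and Y. Plan, "Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes," *J. ACM*, vol. 67, 2020.

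[11] A. T. Suresh, A. Orlitsky, J. Acharya, and A. Jafarpour, "Near-optimal-sample estimators for spherical Gaussian mixtures," in *Proc. NIPS*, 2014.

[12] Y. Rabani, L. J. Schulman, and C. Swamy, "Learning mixtures of arbitrary distributions over large discrete domains," in *Proc. ITCS*, 2014.

[13] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

[14] M. Langberg and L. J. Schulman, "Universal ε-approximators for integrals," in *Proc. ACM-SIAM SODA*, 2010.

[15] E. Richard and A. Montanari, "A statistical model for tensor PCA," in *Proc. NIPS*, 2014.

[16] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[17] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[18] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.
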